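# Sharp Rates for Fast Approximation of A-Optimal Subsampling Probabilities in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct calculation of A-optimal subsampling probabilities costs $O(Np^2)$ for $N$ observations and $p$ covariates. Lee, Schifano and Wang proposed approximating them with an $r$-row sketch of the information matrix and $k$ random projections, but their error bound depends on the condition number and does not tend to zero. A new algorithm is given for generalized linear models with positive weights. For $3\le k\le p$ and $3600p^2\le r\le N/2$, its relative excess in asymptotic mean squared error is, with probability at least $0.9$,
$$O\!\left(\frac1k\min\left\{1,\frac{\rho\sqrt{Np}}{r}\right\}\right).$$
The factor $\rho$ is bounded, whatever the design, if all but $r$ residuals are at least a constant fraction of their root mean square. In that case, for $p^3\le N^{1-\gamma}$ with $\gamma>0$ fixed, an excess of $O(p^{3/2}/\sqrt N)$ is reached after $O(Np)$ preprocessing. A matching lower bound is proved for adaptive procedures that learn about the design through matrix–vector products, when $k$ is at most a small multiple of $p$ and $r$ lies between a multiple of $p^2N^{\gamma}$ and a small multiple of $N$. The upper bound extends to the Gaussian linear model with unknown dispersion.

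**Keywords:** A-optimality, Generalized linear models, Minimax rate, Optimal subsampling, Randomized algorithm.

## 1. Introduction

When a data set is too large to fit repeatedly, one can fit a weighted subsample instead. Wang et al. [17] found the subsampling probabilities that minimize the asymptotic mean squared error (MSE) in logistic regression, and Ai et al. [1] extended them to generalized linear models (GLMs). These A-optimal probabilities involve $\|\mathbf M^{-1}\mathbf x_i\|$ for every covariate vector $\mathbf x_i$, where $\mathbf M$ is the information matrix. Computing them directly costs as much as a Newton step on the full data.

Lee et al. [12] introduced fast A-optimal subsampling probability approximation (FASA). It replaces $\mathbf M$ by a sketch with $r$ rows and estimates the norms from $k$ random projections. For the canonical link, their Theorem 3 gives the error bound
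$$\frac{\|\mathbf x_i\|}{\gamma_0\lambda}\left(\frac{4\kappa Np^2\sqrt{\log(1/\nu)}}{\sqrt r}+(1+\epsilon)\sqrt p\right),\tag{1}$$
where we have substituted the value $\alpha=1/N$ used in their proof. Here $\lambda$ and $\kappa$ are the smallest eigenvalue and the condition number of $\mathbf M$, and $\nu$ is a failure probability. They take $k$ of order $\epsilon^{-2}\log N$ and assume that the sketch has smallest eigenvalue at least $\gamma_0\lambda$. The second term of (1) already exceeds the norm being estimated, so (1) does not control the efficiency of the subsample.

Stronger tools are available for related problems. Leverage scores can be approximated to relative error by sketching [6, 4], and Chepurko et al. [3] sample by them in input-sparsity time. Hu et al. [9] analyze random projections of influence functions. These results concern forms with a single inverse, such as $\mathbf x^{\mathrm T}\mathbf M^{-1}\mathbf x$. A-optimality needs $\mathbf x^{\mathrm T}\mathbf M^{-2}\mathbf x$, which a spectral approximation of $\mathbf M$ does not preserve (Section 4.1).

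The best general route known to us combines random projections with an accurate linear solver, as in Spielman and Srivastava [16]. It gives a relative excess MSE of $\varepsilon$ from $O(\varepsilon^{-1}\log N)$ projections, each of which requires products with the full design. The adaptive row-norm estimators of Sobczyk and Luisier [15] improve on plain projections when the spectrum decays. The separate error caused by a pilot estimate is studied by Wang and Xi [18].

In this paper, we modify FASA and determine the best possible effect of $r$ and $k$ on its efficiency.

- Theorem 1 bounds the relative excess MSE by $Ck^{-1}\min\{1,\rho\sqrt{Np}/r\}$ for $3\le k\le p$ and $3600p^2\le r\le N/2$. The factor $\rho$ can be bounded from the residuals alone. With bounded $\rho$, three projections give a vanishing excess once $r\gg\sqrt{Np}$.
- Theorem 2 replaces (1), under the same conditions, by $Cp\|\mathbf x_i\|/(\lambda\sqrt{rk})$.
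- Theorem 4 and Corollary 1 show that the rate of Theorem 1 is minimax in $N,p,r,k$ and the residual factor. This is proved in a matrix–vector model that contains FASA, over the parameter range stated there.

Several ingredients are known. Keeping rows of high leverage exactly and sampling the others appears in [7, 11]. Preconditioning by a sketch is due to Rokhlin and Tygert [14]. Proposing rows from a few Gaussian projections and then applying a rejection step is used in [3]. Side information and control variates for random projections are studied in [13, 10], and our lower floor on the scores is a defensive mixture [8]. Our lower bound uses the hidden random matrix method, as in [2]. To our knowledge, the rate, the algorithm that attains it, and the matching lower bound are new.

Section 2 defines the probabilities and the loss. Section 3 presents the algorithm and the theorems. Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

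## 2. Models and Optimal Subsampling Probabilities

Let the full data be $\{(\mathbf x_i,y_i)\}_{i=1}^N$, with design matrix $\mathbf X$. A subsample of size $n$ is drawn with replacement using probabilities $\pi_1,\dots,\pi_N$. The subsample estimator maximizes the log-likelihood weighted by $1/\pi_i$.

### 2.1. Optimal subsampling probability in generalized linear models

Consider the model
$$f(y\mid\boldsymbol\beta,\mathbf x)=h(y)\exp[y\,u(\boldsymbol\beta^{\mathrm T}\mathbf x)-\psi\{u(\boldsymbol\beta^{\mathrm T}\mathbf x)\}].$$
Fix a value $\boldsymbol\beta^\circ$, and write $u_i,\dot u_i,\ddot u_i$ for $u$ and its derivatives at $\boldsymbol\beta^{\circ\mathrm T}\mathbf x_i$. Define
$$w_i=\ddot u_i\{\dot\psi(u_i)-y_i\}+\ddot\psi(u_i)\dot u_i^2,\qquad \mathbf z_i=\sqrt{w_i}\,\mathbf x_i,\qquad e_i=\frac{\{y_i-\dot\psi(u_i)\}\dot u_i}{\sqrt{w_i}}.$$
For the canonical link, $e_i$ is the Pearson residual. Let $\mathbf Z$ have rows $\mathbf z_i^{\mathrm T}$, and put
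$$\mathbf M=\mathbf Z^{\mathrm T}\mathbf Z,\qquad a_i=\|\mathbf M^{-1}\mathbf z_i\|,\qquad \mu_i=|e_i|a_i,\qquad S=\sum_{i=1}^N\mu_i.$$

When $\boldsymbol\beta^\circ$ is the full-data maximum likelihood estimator (MLE), the asymptotic MSE of the subsample estimator is $n^{-1}\sum_i\mu_i^2/\pi_i$ [1]. It is minimized by $\pi_i^A=\mu_i/S$. We measure the quality of $\pi$ by the relative excess
$$L(\pi)=\frac{1}{S^2}\sum_{i=1}^N\frac{\mu_i^2}{\pi_i}-1,\tag{2}$$
with $0/0=0$. This is a chi-squared divergence, so $\sum_i|\pi_i-\pi_i^A|\le\sqrt{L(\pi)}$. Our results hold for any fixed $\boldsymbol\beta^\circ$. When it is a pilot estimate, (2) is the plug-in criterion.

### 2.2. Optimal subsampling probability in the Gaussian linear model

Here $\mathbf z_i=\mathbf x_i$ and $e_i=y_i-\boldsymbol\beta^{\circ\mathrm T}\mathbf x_i$. In every model we write $\bar e=(N^{-1}\sum_ie_i^2)^{1/2}$. When the error standard deviation is also of interest, Theorem 2 of [12] replaces $\mu_i$ by
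$$\mu_i^L=(\mu_i^2+c_i^2)^{1/2},\qquad c_i=\frac{e_i^2-\bar e^2}{2N\bar e}.$$
We denote the corresponding version of (2) by $L^L$.

## 3. Fast Approximation of Subsampling Probability

Throughout, $C$ and $c$ are positive absolute constants. Arithmetic operations and uniform or Gaussian variates have unit cost. We write $\operatorname{nnz}$ for $N$ plus the number of nonzero entries of $\mathbf X$.

A CountSketch $\mathbf T$ is an $r\times N$ matrix with independent columns, each having one random sign in a uniformly chosen position [4]. For $J\subset\{1,\dots,N\}$, let $\mathbf Z_J$ be $\mathbf Z$ with the rows outside $J$ set to zero. We use the partial sketch
$$\widehat{\mathbf M}(J)=\mathbf Z_J^{\mathrm T}\mathbf Z_J+(\mathbf T\mathbf Z_{J^c})^{\mathrm T}\mathbf T\mathbf Z_{J^c}.$$

### 3.1. Approximation in generalized linear models

**Assumption 1.** *All $w_i$ are positive, $\mathbf Z$ has rank $p$, $S>0$, and at most $r$ of the $e_i$ are zero.*

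**Assumption 2.** *$3\le k\le p$ and $3600p^2\le r\le N/2$.*

Let $|e|_{(r+1)}$ be the $(r+1)$th smallest absolute residual, and let $A_r$ be the sum of the $N-r$ smallest $a_i$. Define
$$\rho=\max\left\{1,\frac{\bar eA_r}{S}\right\},\qquad \rho_*=\max\left\{1,\frac{\bar e}{|e|_{(r+1)}}\right\}.$$
Discarding the $r$ smallest residuals shows that $S\ge|e|_{(r+1)}A_r$. Hence $\rho\le\rho_*$, and $\rho_*$ depends only on the residuals. The algorithm uses the computable quantities
$$\eta=\frac{30p}{\sqrt r},\qquad t=\left\lceil\frac{\log(N^3\rho_*)}{\log(1/\eta)}\right\rceil,\qquad K=6\max\left\{1,\frac{r}{\sqrt{Np}}\right\}^{1/(k-1)}.$$

---

**Algorithm 1.** Regression-adjusted FASA

1. Let $J_0$ index the $r$ smallest $|e_i|$, and form $\mathbf M_0=\widehat{\mathbf M}(J_0)$. Define the linear map $\mathbf F$ by $\mathbf F\mathbf g=\mathbf v_t$, where $\mathbf v_0=\mathbf 0$ and
$$\mathbf v_{l+1}=\mathbf v_l+\mathbf M_0^{-1}(\mathbf g-\mathbf Z^{\mathrm T}\mathbf Z\mathbf v_l).$$
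The matrix $\mathbf F$ is symmetric and is only applied to vectors.

2. Draw a $2\times p$ standard Gaussian matrix $\mathbf G_0$. Let $J$ index the $2r$ largest values of $\|\mathbf G_0\mathbf F\mathbf z_i\|$. With a new CountSketch, form and invert $\widehat{\mathbf M}=\widehat{\mathbf M}(J)$.

3. Draw a $k\times p$ standard Gaussian matrix $\mathbf G$. For all $i$, compute
$$\check a_i=\frac{\|\mathbf G\mathbf F\mathbf z_i\|}{\sqrt k},\qquad \theta=\frac1{N^2}\sum_{j=1}^N|e_j|\check a_j,\qquad \bar s_i=K|e_i|\check a_i+\theta.$$

4. When the score of row $i$ is requested, put $\mathbf h_i=\widehat{\mathbf M}^{-1}\mathbf z_i$. Let $\alpha_i$ be the slope of the least squares regression of $\mathbf G\mathbf F\mathbf z_i$ on $\mathbf G\mathbf h_i$ through the origin. Set
$$\hat a_i=\left(\alpha_i^2\|\mathbf h_i\|^2+\frac{\|\mathbf G\mathbf F\mathbf z_i-\alpha_i\mathbf G\mathbf h_i\|^2}{k-1}\right)^{1/2},\qquad s_i=|e_i|\min\{\hat a_i,K\check a_i\}+\theta,$$
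with $\hat a_i=0$ if $\mathbf z_i=\mathbf 0$.

5. To draw one observation, propose $i$ with probability proportional to $\bar s_i$ and accept it with probability $s_i/\bar s_i$. Repeat until a proposal is accepted.

---

If an inverse does not exist or $\theta=0$, set $s_i=\bar s_i=1$. Step 5 gives independent draws from exactly $\tilde\pi_i=s_i/\sum_js_j$. The normalizing constant is never computed, because the weights $1/s_i$ and $1/\tilde\pi_i$ give the same estimator.

**Theorem 1.** *Under Assumptions 1 and 2, statements (a) and (b) hold together with probability at least $0.9$ over Steps 1–3.*

*(a) The relative excess MSE satisfies*
$$L(\tilde\pi)\le\frac Ck\min\left\{1,\frac{\rho\sqrt{Np}}{r}\right\}.\tag{3}$$

*(b) Steps 1–3 take $O(kt\operatorname{nnz}+rp^2)$ time, and each draw takes $O(Kp^2)$ expected time.*

*Moreover, for $\nu\in(0,1/2)$, replace $s_i$ and $\bar s_i$ by their medians over $O(\log(1/\nu))$ independent runs. Then (a) and (b) hold with probability at least $1-\nu$, with both times multiplied by the number of runs.*

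Neither the error bound nor the running time involves the condition number. Suppose that $r\ge900p^2N^\gamma$ for a fixed $\gamma>0$ and that $\rho_*$ is polynomial in $N$. Then $t=O(1)$, so for fixed $k$ the preprocessing takes $O(\operatorname{nnz}+rp^2)$ time.

The next result has the same form as (1).

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda$ be the smallest eigenvalue of $\mathbf M$. For each fixed $i$, with probability at least $0.9$,*
$$\left|\hat a_i-\|\mathbf M^{-1}\mathbf z_i\|\right|\le\frac{Cp\,\|\mathbf z_i\|}{\lambda\sqrt{rk}}.$$

Dividing by $\sqrt{w_i}$ gives the bound for $\|\mathbf M^{-1}\mathbf x_i\|$. Compared with (1), the non-vanishing term is gone, and the other term is smaller by a factor of order $\kappa Np\sqrt k$. No assumption on the eigenvalues of the sketch is needed.

### 3.2. Approximation for the Gaussian linear model

To include the dispersion parameter, use $s_i^L=(s_i^2+c_i^2)^{1/2}$ and $\bar s_i^L=(\bar s_i^2+c_i^2)^{1/2}$ in Step 5. Gaussian residuals can be very close to zero, so $\rho_*$ is typically large. The factor $\rho$ is nevertheless controlled for every design.

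**Theorem 3.** *(a) Under Assumptions 1 and 2, Theorem 1 holds for these scores with $L^L$ in place of $L$.*

*(b) Let Assumption 2 hold, let $\mathbf X$ have rank $p$ and no zero row, and let the errors be independent $N(0,\sigma^2)$. Let $\boldsymbol\beta^\circ$ be the least squares estimator, computed either from the full data or from a full-rank pilot of at most $r$ rows chosen independently of the errors. Then Assumption 1 holds almost surely, and with probability at least $0.99$ over the errors,*
$$\rho\le C\max\{1,\bar e/\sigma\},\qquad \rho_*\le CN\max\{1,\bar e/\sigma\}.$$

For the full-data fit, $\mathbf E\bar e^2\le\sigma^2$. For a pilot fit, $\bar e/\sigma$ is bounded in probability whenever the mean squared prediction error is $O_P(\sigma^2)$.

### 3.3. A matching lower bound

An *$(r_1,r_2)$-procedure* is a randomized algorithm that is given $e_1,\dots,e_N$. It obtains at most $r_1$ products $\mathbf Z^{\mathrm T}\mathbf u$ and at most $r_2$ products $\mathbf Z\mathbf v$, choosing the vectors adaptively and in any order. It then selects functions $f_1,\dots,f_N\ge0$ and uses the probabilities $\pi_i\propto f_i(\mathbf z_i)$. Its computing time is unrestricted.

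Reading a row, or forming one row of any linear sketch, is a product of the first kind. The class therefore contains the FASA algorithms of [12], the L-optimal probabilities of [1], and Algorithm 1.

**Theorem 4.** *There is a constant $c>0$ such that the following holds for $1\le r_2\le cp$, $p^2\le r_1\le cN$ and $\rho_0\ge1$. For every $(r_1,r_2)$-procedure, there are a matrix $\mathbf Z$ of rank $p$ and residuals with $\min_i|e_i|\ge\bar e/\rho_0>0$ for which, with probability at least $0.9$,*
$$L(\pi)\ge\frac c{r_2}\min\left\{1,\frac{\rho_0\sqrt{Np}}{r_1}\right\}.$$

Any such pair $(\mathbf Z,\mathbf e)$ arises in the linear model with $\mathbf X=\mathbf Z$, $\mathbf y=\mathbf e$ and $\boldsymbol\beta^\circ=\mathbf 0$. We do not require an intercept column here.

Let $\mathcal E(r_1,r_2,\rho_0)$ be the infimum of all $\varepsilon$ for which some $(r_1,r_2)$-procedure achieves $L\le\varepsilon$ with probability at least $0.9$ on every data set of rank $p$ with $\min_i|e_i|\ge\bar e/\rho_0>0$.

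**Corollary 1.** *Fix $\gamma\in(0,1)$. There is a constant $C_\gamma$ such that, for $C_\gamma\le r_2\le cp$, $C_\gamma p^2N^\gamma\le r_1\le cN$ and $1\le\rho_0\le N$,*
$$\mathcal E(r_1,r_2,\rho_0)\asymp\frac1{r_2}\min\left\{1,\frac{\rho_0\sqrt{Np}}{r_1}\right\}.$$
*The implied constants depend only on $\gamma$.*

In this range, a sketch with fewer than $\rho_0\sqrt{Np}$ rows does not improve the worst-case rate $1/r_2$. Beyond that size, the gains from the sketch and from the projections multiply. The corollary also shows that the residual factor in (3) cannot be removed.

## 4. Examples

### 4.1. A spectral approximation is not enough

Take $p=2$, all $e_i=1$, $\mathbf z_1=(\delta,0)^{\mathrm T}$ and $\mathbf z_i=(0,(N-1)^{-1/2})^{\mathrm T}$ for $i>1$. The first covariate is a rare indicator on a small scale. For $0<\xi<1$, the matrix
$$\widetilde{\mathbf M}=\mathbf M^{1/2}\begin{pmatrix}1&\xi\\ \xi&1\end{pmatrix}\mathbf M^{1/2}$$
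lies between $(1-\xi)\mathbf M$ and $(1+\xi)\mathbf M$. Use the plug-in probabilities $\pi_i\propto\|\widetilde{\mathbf M}^{-1}\mathbf z_i\|$. As $\delta\to0$, we have $\pi_1^A\to1$ and $\pi_1\to(1+\xi\sqrt{N-1})^{-1}$, so
$$L(\pi)\to\xi\sqrt{N-1}.$$
A spectral guarantee alone thus needs $\xi=o(N^{-1/2})$. The usual distortion bound of order $\sqrt{p/r}$ does not provide this for any $r\le N$. This is why Step 2 keeps rows according to $a_i$.

### 4.2. Logistic regression

Here $|e_i|=\exp(\pm\boldsymbol\beta^{\circ\mathrm T}\mathbf x_i/2)$. If $|\boldsymbol\beta^{\circ\mathrm T}\mathbf x_i|\le B$ for all $i$, then $\rho\le\rho_*\le\exp(B)$, regardless of collinearity, scaling or leverage.

Fix $B$, $\gamma>0$ and $k\ge3$, let $k\le p\le N^{(1-\gamma)/3}$, and take $r=\lfloor N/p\rfloor$. For large $N$, Theorem 1 gives
$$L(\tilde\pi)=O(p^{3/2}/\sqrt N)$$
after $O(Np)$ preprocessing, with $O(p^2N^{1/(2k-2)})$ expected time per draw. The preprocessing has the same order of cost as reading a dense design. At the same accuracy, the projection-and-solver bound of Section 1 calls for order $\sqrt N\,p^{-3/2}\log N$ projections, compared with $k+2$ here.

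## 5. Conclusion

We gave a FASA algorithm whose efficiency guarantee does not depend on the conditioning of the design. We also showed that its rate is minimax in the matrix–vector model, over the range in Corollary 1. The algorithm keeps the rows with the largest estimated $a_i$ out of the sketch. It then uses the sketched solution as a regressor for the random projections.

Some limits remain. The lower bound counts products, and is not a bound on the running time of arbitrary algorithms. The constants are not optimized, and we have not run numerical experiments. The sharp rate when $r$ is below the order of $p^2$ is not settled here.

## Appendix A. Proof of Theorem 1

Define $\phi(s,\mu)=(s-\mu)^2/s$, with $\phi(0,0)=0$ and $\phi(0,\mu)=\infty$ for $\mu>0$. As a function of $s$, it decreases up to $\mu$ and increases afterwards. For a nonzero score vector $\mathbf s\ge0$, put $D(\mathbf s)=\sum_i\phi(s_i,\mu_i)$. We need three lemmas.

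**Lemma 1.** *If $\pi_i\propto s_i$, then*
$$\inf_{x>0}D(x\mathbf s)=2S\{\sqrt{1+L(\pi)}-1\}.$$
*Consequently,*
$$\inf_{x>0}\frac{D(x\mathbf s)}S\le L(\pi)\le\frac{D(\mathbf s)}S+\frac{D(\mathbf s)^2}{4S^2}.$$
*Also, $\sum_is_i\ge S^2/\{D(\mathbf s)+2S\}$.*

*Proof.* We have $D(x\mathbf s)=x\sum_is_i+x^{-1}\sum_i\mu_i^2/s_i-2S$, and the product of the two sums is $S^2\{1+L(\pi)\}$. Minimizing in $x$ gives the identity, and the two bounds on $L$ follow. The last claim holds because this product is at least $S^2$ and $\sum_i\mu_i^2/s_i\le D(\mathbf s)+2S$. ∎

**Lemma 2.** *Fix $J$, let $\widehat{\mathbf M}=\widehat{\mathbf M}(J)$, and let*
$$\mathbf F_l=\sum_{j=0}^{l-1}(\mathbf I-\widehat{\mathbf M}^{-1}\mathbf M)^j\widehat{\mathbf M}^{-1}.$$
*With probability at least $0.98$, $\widehat{\mathbf M}$ is invertible and, for all $l\ge1$,*
$$\left(\sum_{i=1}^N\|(\mathbf F_l-\mathbf M^{-1})\mathbf z_i\|^2\right)^{1/2}=\|(\mathbf F_l-\mathbf M^{-1})\mathbf M^{1/2}\|_F\le\frac{\eta^l}{\sqrt p}\|\mathbf a_{J^c}\|,$$
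*where $\mathbf a_{J^c}=(a_i)_{i\notin J}$.*

*Proof.* For fixed vectors $\mathbf x,\mathbf y$, expanding over the independent signs gives
$$\mathbf E\{\mathbf x^{\mathrm T}(\mathbf T^{\mathrm T}\mathbf T-\mathbf I)\mathbf y\}^2=\frac1r\sum_{i\ne j}(x_i^2y_j^2+x_iy_ix_jy_j)\le\frac2r\|\mathbf x\|^2\|\mathbf y\|^2.$$

Put $\mathbf U=\mathbf Z_{J^c}\mathbf M^{-1/2}$ and $\mathbf H=\mathbf M^{-1/2}\widehat{\mathbf M}\mathbf M^{-1/2}$. Then $\mathbf H-\mathbf I=\mathbf U^{\mathrm T}(\mathbf T^{\mathrm T}\mathbf T-\mathbf I)\mathbf U$. Since $\|\mathbf U\|_F^2\le p$ and $\|\mathbf U\mathbf M^{-1/2}\|_F=\|\mathbf a_{J^c}\|$, summing over pairs of columns gives
$$\mathbf E\|\mathbf H-\mathbf I\|_F^2\le\frac{2p^2}r,\qquad \mathbf E\|\mathbf M^{-1/2}(\mathbf H-\mathbf I)\|_F^2\le\frac{2p}r\|\mathbf a_{J^c}\|^2.$$
By Markov's inequality, with probability at least $0.98$,
$$\|\mathbf H-\mathbf I\|\le\frac\eta2\le\frac14,\qquad \|\mathbf M^{-1/2}(\mathbf H-\mathbf I)\|_F\le\frac{\eta}{2\sqrt p}\|\mathbf a_{J^c}\|.$$
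On this event $\|\mathbf H^{-1}\|\le2$. Summing the geometric series gives
$$(\mathbf M^{-1}-\mathbf F_l)\mathbf M^{1/2}=\mathbf M^{-1/2}\{(\mathbf H-\mathbf I)\mathbf H^{-1}\}^l,$$
and the bound follows. ∎

**Lemma 3.** *Let $\mathbf f,\mathbf h\in\mathbb R^p$ be nonzero. Put $a=\|\mathbf f\|$, and let $b$ be the distance from $\mathbf f$ to the span of $\mathbf h$. Define $\check a$ and $\hat a$ as in Steps 3 and 4, with $\mathbf f,\mathbf h$ in place of $\mathbf F\mathbf z_i,\mathbf h_i$. Then*
$$\mathbf E(\hat a-a)^2\le\frac{3b^2}{k-2},\qquad \mathbf E\,\phi(\min\{\hat a,K\check a\},a)\le\frac{3b}{k-2}+\left(\frac3K\right)^{k-1}a.$$

*Proof.* The estimator does not depend on the length of $\mathbf h$, so let $\|\mathbf h\|=1$. Write $\mathbf f=\alpha_0\mathbf h+b\mathbf h'$, where $\mathbf h'$ is a unit vector orthogonal to $\mathbf h$. The vectors $\mathbf G\mathbf h$ and $\mathbf G\mathbf h'$ are independent standard Gaussian vectors. By normal regression theory,
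$$a=\|(\alpha_0,b)\|,\qquad \hat a=\|(\alpha_0+b\tau,\,b\zeta)\|.$$
Here $\tau$ and $\zeta$ are independent, $\mathbf E\tau^2=\mathbf E\chi_k^{-2}=1/(k-2)$, and $\zeta^2\sim\chi^2_{k-1}/(k-1)$. Therefore
$$(\hat a-a)^2\le b^2\{\tau^2+(\zeta-1)^2\},\qquad \hat a\ge b\zeta.$$
The first claim follows from $\mathbf E(\zeta-1)^2\le\mathbf E(\zeta^2-1)^2=2/(k-1)$.

For $j\ge2$, we have $\mathbf E\chi_j^{-1}=\mathbf E\chi_j/(j-1)\le\sqrt j/(j-1)$. Thus $\mathbf E\zeta\le1$ and $\mathbf E\zeta^{-1}\le(k-1)/(k-2)\le2$, which gives
$$\mathbf E\phi(\hat a,a)\le b\,\mathbf E\left(\frac{\tau^2}\zeta+\zeta+\frac1\zeta-2\right)\le\frac{3b}{k-2}.$$

Now write $\check a=a\xi$, with $\xi^2\sim\chi_k^2/k$. If $K\xi\ge1$, truncation at $K\check a$ cannot increase $\phi$. If $K\xi<1$, then $\phi(K\check a,a)\le a/(K\xi)\le a(K\xi)^{-(k-1)}$. Finally, Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}\exp(-x)$ gives
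$$\mathbf E\xi^{-(k-1)}=\frac{(k/2)^{(k-1)/2}\sqrt\pi}{\Gamma(k/2)}\le\exp(k/2)\le3^{k-1}.\qquad∎$$

We now prove Theorem 1. Put
$$\varepsilon=\frac1k\min\{1,\rho\sqrt{Np}/r\}.$$
Assumption 2 gives $\varepsilon\ge1/\sqrt{Np}\ge1/N$. Since $2^{k-1}\ge k$, we also have $(3/K)^{k-1}\le\varepsilon$. Each stage below is conditional on the earlier ones.

**The approximate inverse.** Let $\Delta_i=\|(\mathbf F-\mathbf M^{-1})\mathbf z_i\|$ and $a_i'=\|\mathbf F\mathbf z_i\|$, and put $\mu_i'=|e_i|a_i'$. By the choice of $J_0$,
$$\|\mathbf a_{J_0^c}\|\le\sum_{i\notin J_0}a_i\le\rho_*S/\bar e.$$
Since $\eta^t\rho_*\le N^{-3}$, Lemma 2 and the Cauchy–Schwarz inequality give, with probability at least $0.98$,
$$\|\boldsymbol\Delta\|\le\frac S{N^3\bar e},\qquad \sum_i\Delta_i\le\frac S{\bar e},\qquad \sum_i|\mu_i'-\mu_i|\le\sum_i|e_i|\Delta_i\le\frac S{N^2}.\tag{A.1}$$
In particular, $S'=\sum_i\mu_i'$ lies in $[S/2,2S]$.

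**The rows kept exactly.** Let $I$ index the $r$ largest $a_i$, and put $B=2\rho S/\bar e$. By (A.1), $\sum_{i\notin I}a_i'\le B$. The variable $v_i=\|\mathbf G_0\mathbf F\mathbf z_i\|$ has the law of $a_i'\chi_2$. So with probability at least $0.99$, $\sum_{i\notin I}v_i\le150B$.

On that event, at most $2r$ rows have $v_i>\tau_0:=150B/r$. Hence every row outside $J$ has $v_i\le\tau_0$. Since $P(\chi_2\le x)\le x^2/2$,
$$\mathbf E\sum_ia_i'^2\,1\{v_i\le\tau_0\}\le\sum_i\min\{a_i'^2,\tau_0^2\}\le r\tau_0^2+\tau_0B\le\frac{CB^2}r.$$
Markov's inequality and (A.1) now show that, with probability at least $0.98$ in this stage,
$$\|\mathbf a_{J^c}\|\le\frac{C\rho S}{\bar e\sqrt r}.\tag{A.2}$$

**The second sketch.** Let $\hat\Delta_i=\|(\widehat{\mathbf M}^{-1}-\mathbf M^{-1})\mathbf z_i\|$. By Lemma 2 with $l=1$ and (A.2), with probability at least $0.98$,
$$\sum_i|e_i|\hat\Delta_i\le\sqrt N\,\bar e\cdot30\sqrt{p/r}\,\|\mathbf a_{J^c}\|\le CS\,\frac{\rho\sqrt{Np}}r.$$
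Let $b_i$ be the distance from $\mathbf F\mathbf z_i$ to the span of $\mathbf h_i$. Then $b_i\le\min\{a_i',\Delta_i+\hat\Delta_i\}$, so
$$\sum_i|e_i|b_i\le Ck\varepsilon S.\tag{A.3}$$

**The projections.** The matrix $\mathbf G$ is independent of the earlier stages. Put $s_i^0=s_i-\theta$. Rows with $\mu_i'=0$ have $s_i^0=0$. Apply Lemma 3 to the other rows, and use (A.3) and Markov's inequality. With probability at least $0.99$,
$$\sum_i\phi(s_i^0,\mu_i')\le C\varepsilon S.\tag{A.4}$$

Next let $\check S=\sum_i|e_i|\check a_i=\sum_i\mu_i'\xi_i$, where $\xi_i^2\sim\chi_k^2/k$. We have $\mathbf E\xi_i\le1$, $\mathbf E\xi_i^{-1}\le3/2$ and $S'^2\le\check S\sum_i\mu_i'/\xi_i$. Therefore, with probability at least $0.98$,
$$S'/150\le\check S\le100S'.\tag{A.5}$$
The failure probabilities so far total at most $0.09$.

**The loss.** The inequality $(x+y)^2/(u+v)\le x^2/u+y^2/v$ gives
$$\phi(s_i,\mu_i)\le\phi(s_i^0,\mu_i')+2\theta+\frac{2(\mu_i'-\mu_i)^2}\theta.$$
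By (A.5), $\theta\asymp S/N^2$. Summing over $i$ and using (A.1) and (A.4), we obtain
$$D(\mathbf s)\le C\varepsilon S+CS/N\le C'\varepsilon S,\qquad \sum_i\bar s_i\le CKS.\tag{A.6}$$
Since $\varepsilon\le1$, Lemma 1 proves (a).

**The running time.** Selecting $J_0$ and $J$ takes $O(N)$ time. Each partial sketch is formed and inverted in $O(\operatorname{nnz}+rp^2)$ time. Since $p^2\le N$, the $k+2$ applications of $\mathbf F$ and the subsequent products with $\mathbf Z$ take $O(kt\operatorname{nnz})$ time.

After an $O(N)$ set-up of an alias table, a proposal costs $O(1)$ and its score costs $O(p^2)$. By (A.6) and Lemma 1, the expected number of proposals per draw is $\sum_i\bar s_i/\sum_is_i=O(K)$. This proves (b).

**Medians.** Take an odd number $R$ of runs, and call a run good if it satisfies (A.6). By Hoeffding's inequality, at least $3R/4$ runs are good, except with probability at most $\exp(-0.045R)$.

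Fix $i$. By the shape of $\phi$, at least half of the runs have $\phi(s_i,\mu_i)$ no smaller than its value at the median score. At least $R/4$ of these runs are good. The value at the median is therefore at most $4/R$ times the sum over the good runs. The same argument applies to $\bar s_i$. So (A.6) holds for the medians, with constants multiplied by four. Taking medians also preserves $s_i\le\bar s_i$, which completes the proof. ∎

## Appendix B. Proof of Theorem 2

We have $\sum_ia_i^2=\operatorname{tr}\mathbf M^{-1}\le p/\lambda$ and $\|\mathbf M^{-1/2}\mathbf z_i\|\le\|\mathbf z_i\|/\sqrt\lambda$. Apply Lemma 2 to both sketches. With probability at least $0.96$,
$$\Delta_i\le\eta^t\|\mathbf z_i\|/\lambda,\qquad \hat\Delta_i\le\eta\|\mathbf z_i\|/\lambda.$$
Hence $b_i\le2\eta\|\mathbf z_i\|/\lambda$. By the first claim of Lemma 3 and Markov's inequality, $|\hat a_i-a_i'|\le Cb_i/\sqrt k$ with conditional probability at least $0.99$. Finally, $|a_i'-a_i|\le\Delta_i$ and $\eta^t\le N^{-3}\le\eta/\sqrt k$. Substituting $\eta=30p/\sqrt r$ gives the result. ∎

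## Appendix C. Proof of Theorem 3

(a) We have $|s_i^L-\mu_i^L|\le|s_i-\mu_i|$ and $s_i^L\ge s_i$. Therefore $\phi(s_i^L,\mu_i^L)\le\phi(s_i,\mu_i)$. Put $S^L=\sum_i\mu_i^L$. Then $S^L\ge S$ and $\sum_i\bar s_i^L\le\sum_i\bar s_i+S^L$. So (A.6) holds for the new scores with $S^L$ in place of $S$, and the rest of the proof is unchanged.

(b) There is a set $I$ of at most $r$ rows outside which each $e_i$ is normal with variance at least $\sigma^2/2$.

- For the full-data fit, take the rows with leverage above $1/2$. There are at most $2p$ of them.
- For the pilot fit, condition on the pilot indices and take the pilot rows.

Thus $P(|e_i|\le x\sigma)\le2x$ for $i\notin I$ and all $x>0$. Since every $a_i$ is positive, Assumption 1 holds almost surely.

Put $A=\sum_{i\notin I}a_i$, so that $A\ge A_r$. By Markov's inequality, with probability at least $1-4x$, the rows outside $I$ with $|e_i|\le x\sigma$ carry at most half of $A$. In that case $S\ge x\sigma A_r/2$. By a union bound, with probability at least $1-2x$,
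$$|e|_{(r+1)}\ge\min_{i\notin I}|e_i|\ge x\sigma/N.$$
Taking $x=1/600$ proves both claims. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

We use three standard facts and one lemma.

1. The singular values of an $m\times d$ standard Gaussian matrix with $m\ge d$ lie within $\sqrt d+x$ of $\sqrt m$, with probability at least $1-2\exp(-x^2/2)$ [5, Theorem II.13].
2. Suppose a standard Gaussian vector is observed through linear functionals, each chosen from the earlier answers. Given the answers, its component orthogonal to those functionals is standard Gaussian on that orthogonal complement. This follows by induction from the independence of orthogonal components.
3. For $x,a>0$, $\phi(x,a)=2a\{\cosh\log(x/a)-1\}\ge a\log^2(x/a)$.

**Lemma 4.** *Let $\mathbf W$ be a Gaussian vector with any mean. Suppose its covariance has at least $d'\ge4$ eigenvalues that are at least $v>0$. Then $\|\mathbf W\|^2$ has a density bounded by $1/(2v\sqrt{d'})$.*

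*Proof.* In an eigenbasis, $\|\mathbf W\|^2$ is a sum of independent squares of normal variables. The modulus of its characteristic function at $x$ is therefore at most
$$(1+4v^2x^2)^{-d'/4}\le(1+d'v^2x^2)^{-1}.$$
Fourier inversion gives the bound. ∎

**Reduction.** If $r_1<\sqrt{Np}$, increase $r_1$ to $\lceil\sqrt{Np}\rceil$ and decrease $\rho_0$ to one. Otherwise, decrease $\rho_0$ to $\min\{\rho_0,r_1/\sqrt{Np}\}$. These changes enlarge the class of procedures, shrink the class of data sets, and alter the claimed bound by at most a factor of two. We may therefore assume
$$\rho_0\sqrt{Np}\le r_1,\qquad p^2\le r_1\le2\sqrt c\,N.$$

We choose absolute constants in the following order: $d_0$ large, $\omega\le1$ small, $C_0$ large, and $c$ small. In the computation of the scores below, the constants in $O(\cdot)$ do not depend on these choices.

**The random design.** Put $m=C_0r_1\le N/2$ and $\delta=p/m$. Choose $d\in\{d_0r_2,d_0r_2+1\}$ so that $p-d=2q$ is even. For small $c$, we have $q\ge p/4\ge4r_2$. Let $h=\lfloor(N-m)/(2q)\rfloor$, so that $N/(4p)\le h\le2N/p$. Write $\boldsymbol\iota_j$ for the $j$th coordinate vector.

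The matrix $\mathbf Z_0$ has three groups of rows.

- The first $m$ rows form a standard Gaussian matrix $\mathbf Y=[\mathbf Y_1,\mathbf Y_2]$, whose blocks have $d$ and $2q$ columns.
- For each $j=1,\dots,2q$, there are $h$ rows *of type $j$*, equal to $\sqrt{m/h}\,\boldsymbol\iota_{d+j}^{\mathrm T}$.
- Any remaining rows are zero.

Set $\mathbf Z=\mathbf Z_0\operatorname{diag}(\delta\mathbf I_d,\mathbf I_{2q})$. Take $e_i=1/\rho_0$ for $i\le m$ and $e_i=1$ otherwise. Then $\min_i|e_i|\ge\bar e/\rho_0$.

Define $g_j=\|\mathbf Y_1^{\mathrm T}\mathbf Y_2\boldsymbol\iota_j\|$. It has the law of a product of independent $\chi_m$ and $\chi_d$ variables. Call $j$ *typical* if
$$\tfrac12\sqrt{md}\le g_j\le2\sqrt{md}.$$
For large $d_0$, each $j$ is typical with probability at least $0.999$. By Fact 1 and Markov's inequality, with probability at least $0.98$,
$$\boldsymbol\Xi=\mathbf Y^{\mathrm T}\mathbf Y/m-\mathbf I\ \text{ satisfies }\ \|\boldsymbol\Xi\|\le5\sqrt\delta,\qquad \sum_jg_j\le200q\sqrt{md}.\tag{D.1}$$

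**The true scores.** Work on the event (D.1), on which $\mathbf Z$ has rank $p$. The loss is unchanged when all $a_i$ are multiplied by $m\delta$, so we use these rescaled values from now on. With $\mathbf D=\operatorname{diag}(\mathbf I_d,2\mathbf I_{2q})$, they are
$$a_i=\|\operatorname{diag}(\mathbf I_d,\delta\mathbf I_{2q})(\mathbf D+\boldsymbol\Xi)^{-1}\mathbf z_{0i}\|.$$
In operator norm,
$$(\mathbf D+\boldsymbol\Xi)^{-1}=\mathbf D^{-1}-\mathbf D^{-1}\boldsymbol\Xi\mathbf D^{-1}+O(\delta).$$
Hence a row of type $j$ has score
$$a^{(j)}=\frac{g_j+O(p)}{2\sqrt{mh}}.\tag{D.2}$$
Since $m\ge C_0p^2$, a typical $j$ satisfies
$$\log\frac{2\sqrt{mh}\,a^{(j)}}{g_j}=O\!\left(\frac1{\sqrt{C_0d}}\right),\qquad h\,a^{(j)}\ge\frac{\sqrt{hd}}8.\tag{D.3}$$

For the Gaussian rows, the same expansion and $\delta p\le1$ give
$$\sum_{i\le m}a_i\le\sqrt m\,\{\|\mathbf Y_1\|_F+O(\sqrt\delta)\|\mathbf Y\|_F\}=O(m\sqrt d).$$
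By (D.1) and (D.2), the typed rows contribute $O(q\sqrt{hd})=O(\sqrt{Npd})$ to $S$. Since $\rho_0\sqrt{Np}\le m$,
$$S=O(m\sqrt d/\rho_0).\tag{D.4}$$

**What the procedure cannot observe.** Fix its internal randomness. A product $\mathbf Z^{\mathrm T}\mathbf u$ is determined by one product $\mathbf Y^{\mathrm T}\mathbf u'$. A product $\mathbf Z\mathbf v$ is determined by a pair $\mathbf Y_1\mathbf v'$ and $\mathbf Y_2\mathbf v''$. Reveal all of these, and then reveal the last $q$ columns of $\mathbf Y_2$. Define three orthogonal projections:

- $\mathbf P$ projects onto the orthogonal complement of the vectors $\mathbf u'$;
- $\mathbf Q_1$ projects onto the orthogonal complement of the vectors $\mathbf v'$;
- $\mathbf Q_2$ projects onto the orthogonal complement of the vectors $\mathbf v''$ and $\boldsymbol\iota_{q+1},\dots,\boldsymbol\iota_{2q}$.

By Fact 2, $\mathbf P\mathbf Y_1\mathbf Q_1$ and $\mathbf P\mathbf Y_2\mathbf Q_2$ are conditionally independent standard Gaussian matrices on the corresponding subspaces. We have $\operatorname{rank}\mathbf P\ge m/2$ and $\operatorname{rank}\mathbf Q_1\ge d/2$. By Fact 1, with probability at least $0.99$, every $\mathbf v$ in the range of $\mathbf Q_1$ satisfies $\|\mathbf P\mathbf Y_1\mathbf v\|\ge\sqrt m\,\|\mathbf v\|/2$. In that case,
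$$\mathbf Y_1^{\mathrm T}\mathbf P\mathbf Y_1\text{ has at least }d/2\text{ eigenvalues of size at least }m/4.\tag{D.5}$$

Now reveal $\mathbf Y_1$ as well, and let $\mathcal F$ denote all the information revealed. Given $\mathcal F$, the vector $\mathbf Y_1^{\mathrm T}\mathbf Y_2\boldsymbol\iota_j$ is Gaussian with covariance $(\mathbf Q_2)_{jj}\mathbf Y_1^{\mathrm T}\mathbf P\mathbf Y_1$.

The last $q$ diagonal entries of $\mathbf Q_2$ vanish, and $\operatorname{tr}\mathbf Q_2\ge q-r_2\ge3q/4$. So at least $q/2$ indices $j\le q$ have $(\mathbf Q_2)_{jj}\ge1/2$. Call these indices *hidden*. On the $\mathcal F$-measurable event (D.5), Lemma 4 bounds the conditional density of $g_j^2$ by $6/(m\sqrt d)$ for every hidden $j$.

**Many score ratios are wrong.** The typed rows are deterministic, so the scores that the procedure assigns to them are $\mathcal F$-measurable. Averaging these scores within each type cannot increase $L$, by convexity. A zero score makes $L$ infinite. We may thus assume that the rows of type $j$ share a score $s^{(j)}>0$.

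For $j\le q$, the quantity $\hat g_j=g_{q+j}s^{(j)}/s^{(q+j)}$ is $\mathcal F$-measurable. Call $j$ *well guessed* if it is hidden and typical and
$$|\log(g_j/\hat g_j)|\le\omega/\sqrt d.$$
This forces $\hat g_j\le6\sqrt{md}$. It then places $g_j^2$ in an $\mathcal F$-measurable interval of length $O(\omega m\sqrt d)$. The probability that (D.5) holds and $j$ is well guessed is therefore $O(\omega)$. We choose $\omega$ so that it is at most $0.001$.

Count the indices $j\le q$ for which $j$ is atypical, or $q+j$ is atypical, or (D.5) holds and $j$ is well guessed. The expected count is at most $0.003q$. It therefore exceeds $q/4$ with probability at most $0.012$.

Hence, with probability at least $0.95$, (D.1) holds and there are at least $q/4$ indices $j\le q$ such that $j$ and $q+j$ are typical and $|\log(g_j/\hat g_j)|>\omega/\sqrt d$. For large $C_0$, (D.3) shows that each of these indices satisfies
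$$\left|\log\frac{s^{(j)}}{a^{(j)}}-\log\frac{s^{(q+j)}}{a^{(q+j)}}\right|\ge\frac\omega{2\sqrt d}.$$

Now use Fact 3, (D.3) and the inequality $y^2+z^2\ge(y-z)^2/2$. For every scale $x>0$, the rows of types $j$ and $q+j$ contribute at least
$$\frac{\sqrt{hd}}8\cdot\frac{\omega^2}{8d}$$
to $D(x\mathbf s)$. Summing over the $q/4$ pairs gives $\inf_xD(x\mathbf s)\ge c'\sqrt{Np/d}$ for an absolute constant $c'>0$. By Lemma 1 and (D.4),
$$L(\pi)\ge c''\,\frac{\rho_0\sqrt{Np}}{md}\ge c\,\frac{\rho_0\sqrt{Np}}{r_1r_2}.$$
This holds with probability at least $0.95$ over $\mathbf Y$, for every value of the internal randomness. By Fubini's theorem, some fixed $\mathbf Z$ of rank $p$ satisfies Theorem 4. ∎

**Proof of Corollary 1.** The lower bound is Theorem 4. For the upper bound, put $t_0=\lceil8/\gamma\rceil$ and run Algorithm 1 with
$$r=\lfloor r_1/6\rfloor,\qquad k=\lfloor r_2/t_0\rfloor-2.$$
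For large $C_\gamma$, Assumptions 1 and 2 hold, $k$ is of order $r_2/t_0$, and $\eta\le N^{-\gamma/2}$. Since $\rho\le\rho_*\le\rho_0\le N$, we have $t\le t_0$.

The algorithm uses at most $(k+2)t\le r_2$ products $\mathbf Z\mathbf v$. It uses at most $5r+(k+2)t\le r_1$ products $\mathbf Z^{\mathrm T}\mathbf u$. Each $s_i$ is a function of $\mathbf z_i$, the residuals, the internal randomness and the answers to these products. Algorithm 1 is therefore an $(r_1,r_2)$-procedure, and (3) gives the upper bound. ∎
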